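# Derivative-Free Optimization of Noisy Functions with Stable Hessians at Nearly the Noise-Free Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a strongly convex function of $n$ variables, with condition number $\kappa$, from values that contain deterministic or stochastic noise bounded by $\epsilon_f$. We assume that the Hessian changes at a bounded relative rate, as it does for quasi-self-concordant functions, and that $\epsilon_f$ is a fraction $\nu\le1$ of an explicit threshold. We give a finite difference method that reaches the accuracy $\tilde O(\nu^{1/3}\sqrt{n\kappa}\,\epsilon_f)$ with $\tilde O(n\sqrt\kappa)$ evaluations. When $\nu$ exceeds $\sqrt{\kappa/n}$ by a polylogarithmic factor and $\kappa$ exceeds a constant, both bounds are optimal up to logarithms. In that range no method with polynomially many evaluations is more accurate, and no method is faster even with exact values. The method rebuilds the gradient from gradient differences taken with a common random shift, and combines them with a fractional form of momentum.

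## 1. Introduction

Berahas, Byrd and Nocedal [3] argued that finite differences allow a fast gradient method to keep its speed on noisy functions. Their analysis covers steepest descent. With the dependence on dimension made explicit, it gives the accuracy $O(n\kappa\epsilon_f)$ after $\tilde O(n\kappa)$ evaluations. Behind their work lies a sharper question: can one method be as fast as the best noise-free method and as accurate as the noise permits?

The two goals conflict. To average out deterministic noise, a method must sample a wide region. The curvature of the objective varies over that region, which creates gradient errors, and fast methods accumulate such errors [4]. We show that the conflict can be removed when the Hessian is stable.

We minimize $\phi:\mathbb R^n\to\mathbb R$, with $n\ge2$, starting from $x_0=0$, under the following assumptions.

**A.1 (Strong Convexity).** The function $\phi$ is twice continuously differentiable and $\mu I\preceq\nabla^2\phi\preceq LI$, with $\mu>0$. Its minimizer satisfies $\|x^\star\|\le R$. We write $\kappa=L/\mu$ and $\phi^\star=\phi(x^\star)$.

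**A.2 (Bounded Noise).** An evaluation at $x$ returns a value $f(x)$ with $|f(x)-\phi(x)|\le\epsilon_f$. Conditionally on everything generated earlier, the error has mean $\epsilon(x)$, where $\epsilon$ is a fixed Borel function.

**A.3 (Stable Hessian).** There is a seminorm $|\cdot|_*$, unknown to the method, such that
$$\nabla^2\phi(x+v)\preceq e^{|v|_*}\,\nabla^2\phi(x)\qquad\text{for all }x,v.$$
Moreover, $\mathbb E|u|_*^2\le M^2$ for $u$ uniform on the unit sphere, where $M>0$.

Assumption A.2 includes every bounded deterministic noise function, and bounded i.i.d. noise. Assumption A.3 holds for quadratics, and for quasi-self-concordant functions [2, 11] with $|v|_*=M\|v\|$. It also holds for a convex quadratic plus $m$ logistic losses of $a_i^Tx$. In that case $|v|_*=\max_i|a_i^Tv|$ and $M=O(\max_i\|a_i\|\sqrt{\log(2m)/n})$.

Define the relative noise level $\nu$ and the accuracy $\eta$ by
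$$\nu=\frac{\sqrt n\,M^2\epsilon_f}{\sqrt{\mu L}},\qquad \eta=\nu^{1/3}\sqrt{n\kappa}\,\epsilon_f=\Big(\frac{LM^2n^2\epsilon_f^4}{\mu^2}\Big)^{1/3}.\tag{1.1}$$
For $0<\nu\le1$ and $\eta\le\mu R^2$, our method reaches the accuracy $\tilde O(\eta)$ with $\tilde O(n\sqrt\kappa)$ evaluations (Corollary 4.4). Here $\tilde O$ hides powers of $\log(2\kappa\mu R^2/\eta)$.

If in addition $\kappa$ exceeds a constant and $\nu$ exceeds $\sqrt{\kappa/n}$ by a polylogarithmic factor, no method with polynomially many evaluations improves on $\eta$ by more than a logarithmic factor (Theorem 5.1). The cost is then optimal up to logarithms by the noise-free lower bound of [5].

Section 2 introduces the momentum iteration, and Section 3 the finite difference method. Section 4 contains the convergence analysis and Section 5 the lower bounds. Section 6 states what remains unresolved. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

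### 1.1. Background

The classical choice of the differencing interval balances noise against truncation error in a single derivative; see Moré and Wild [15]. Random smoothing permits higher accuracy. Building on Risteski and Li [17], Pasechnyuk-Vilensky et al. [16] showed that for smooth strongly convex functions on a ball with $1\ll\kappa\lesssim n$, the best accuracy is $\sqrt{n\kappa}\,\epsilon_f$ up to logarithms. This is the value of $\eta$ at $\nu=1$. Their method uses at least $n^2\kappa^2$ evaluations.

The closest fast method is that of Loginov et al. [14], who combine differences along a random orthonormal basis with Nesterov's iteration. If the Hessian has Lipschitz constant $L_3$, they reach the accuracy $O((L_3n\epsilon_f^2)^{2/3}/\mu)$ with $\tilde O(n\sqrt\kappa)$ evaluations, even when the errors depend on the history. For a quasi-self-concordant function, $L_3$ can be of order $LM$, and their bound is then $\kappa^{1/3}\eta$. A wider stencil lowers the bias enough to reach $\eta$, but raises the bound on the gradient variance to $L\eta$. The standard analysis of accelerated stochastic methods [8] then gives $\tilde O(n\kappa)$ evaluations.

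Several of our ingredients have precedents:

- Smoothing at two scales appears in [6].
- Gradient differences with a common sample are used in stochastic quasi-Newton methods [18] and in recursive variance reduction [7], which is arranged dyadically in [1].
- For least squares, noise shaped by the Hessian is compatible with acceleration [10].
- Our frequency domain argument follows the multiplier technique of [19, 13]. Damping by a fractional power is a classical model in wave propagation [12].

The main new step is Theorem 4.2. It shows, for nonquadratic functions, that fractional momentum absorbs the errors in dyadic gradient differences on all time scales at once.

## 2. Optimization of Smooth Functions

We first describe the iteration, leaving open how the gradient estimates $\tilde g_k$ are obtained. Let $J$ be the least positive integer with $4^J\ge1000J^2\kappa$, and set
$$T=2^J,\qquad \alpha=\frac1{1000J^2L},\qquad p=1-\frac1T,\qquad b_0=1,\quad b_i=p\Big(1-\frac1{iJ}\Big)b_{i-1}.$$
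Then $J\ge8$, $J\sqrt\kappa\le T\le CJ\sqrt\kappa$, and $1\le\alpha\mu T^2\le4$. The iteration is
$$x_{k+1}=x_k-\alpha\sum_{i=0}^kb_i\,\tilde g_{k-i}.\tag{2.1}$$
Without the factors $1-1/(iJ)$ this would be the heavy ball method, which does not accelerate on general strongly convex functions [9].

For the analysis, put $x_k=x^\star$ and $\tilde g_k=0$ for $k<0$, and define
$$d_k=x_k-x^\star,\qquad v_k=x_k-x_{k-1},\qquad g_k=\nabla\phi(x_k).$$
Let $q=1+c_0/(JT)$. The absolute constant $c_0\in(0,1]$ is fixed in the proof of Theorem 4.2. The constants $C$ in this section and in Lemma 4.1 do not depend on it. Note that $q^{2T}\le2$.

We identify a sequence $a=(a_k)_{k\in\mathbb Z}$ with the series $a(z)=\sum_ka_kz^k$, and write
$$\langle a,a'\rangle=\sum_kq^{2k}a_k^Ta_k',\qquad \|a\|_0^2=\langle a,a\rangle.$$
By Parseval's identity, $\|a\|_0^2$ is the mean of $\|a(z)\|^2$ over the circle $|z|=q$. Set
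$$s=1-pz,\qquad Q=s^{1-1/J},\qquad P=\frac{Q}{\alpha z}.$$
Let $\|a\|_\pm^2$ be the mean of $|s|^{\pm1}\|a(z)\|^2$ over the same circle, so that $|\langle a,a'\rangle|\le\|a\|_-\|a'\|_+$. On this circle,
$$\frac1{2T}\le\operatorname{Re}s\le|s|\le2,\qquad \frac{|s|}2\le|Q|\le4|s|,\qquad \operatorname{Re}Q\ge\frac{|Q|}J,\qquad |1-z|\le4|s|.\tag{2.2}$$
The bound on $\operatorname{Re}Q$ holds because $|\arg Q|\le(1-1/J)\pi/2$. Since $\sum_ib_iz^i=1/Q$, iteration (2.1) is the identity of formal series
$$\tilde g-Pd_0=-Pv,\tag{2.3}$$
where $d_0$ is regarded as a constant series.

**Lemma 2.1.** *If the sequence $u$ has finite norm and $a=-Pu$, then*
$$\frac{\|u\|_+^2}{4J\alpha}\le-\langle a,u\rangle+\frac1{8L}\|(1-z)a\|_0^2.$$

*Proof.* The right side is the mean of $\|u(z)\|^2/\alpha$ multiplied by
$$\operatorname{Re}(Q/z)+\frac{|1-z|^2|Q|^2}{8L\alpha q^2}.$$
The first term is at least $|Q|(1/J-|1-z|)$. If $|1-z|\le1/(2J)$, this is at least $|Q|/(2J)$. Otherwise, the relations $|Q|\ge|1-z|/8$ and $L\alpha=1/(1000J^2)$ show that the second term is at least $|Q||1-z|$. In both cases the sum is at least $|s|/(4J)$. ∎

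**Lemma 2.2.** *Suppose that A.1 holds, that $c_0$ is small enough, and that $\tilde g_k=g_k$ for all but finitely many $k$. Then $d$, $g$ and $v$ have finite norms, and*
$$\langle g,v\rangle\ge\frac1{4L}\|(1-z)g\|_0^2-\frac{3c_0}{JT}\langle g,d\rangle.\tag{2.4}$$

*Proof.* The sequence $r=\tilde g-g-Pd_0$ has finite norm. Let $g^K$ be $g$ with its terms after index $K$ set to zero, and let $u=-(g^K+r)/P$. Then $u$ has finite norm, and by (2.3) it agrees with $v$ up to index $K$. Put
$$V_K=\sum_{k\le K}q^{2k}g_k^Td_k,\qquad E_K=T\|u\|_+^2/\alpha.$$
In this proof, $O(1)$ denotes a quantity bounded independently of $K$.

By A.1,
$$g_k^Tv_k\ge\phi(x_k)-\phi(x_{k-1})+\frac{\|g_k-g_{k-1}\|^2}{2L},\qquad \frac{\|g_k\|^2}{2L}\le\phi(x_k)-\phi^\star\le g_k^Td_k.$$
Multiply the first inequality by $q^{2k}$ and sum by parts over $0\le k\le K$. The boundary term $q^{2K}(\phi(x_K)-\phi^\star)$ covers the last jump of $g^K$. Since $q^2-1\le3c_0/(JT)$, we obtain
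$$\langle g^K,u\rangle\ge\frac1{4L}\|(1-z)g^K\|_0^2-\frac{3c_0}{JT}V_K.\tag{2.5}$$
Lemma 2.1 with $a=g^K+r$ now gives $E_K\le12c_0V_K+O(1)(1+\sqrt{E_K})$. Hence $E_K\le24c_0V_K+O(1)$.

Next, let $d'_k=d_k$ for $k\le K$ and $d'_k=p^{k-K}d_K$ for $k>K$. The sequence $sd'$ has terms $v_k+d_{k-1}/T$ for $k\le K$ and vanishes afterwards. Using $\|u\|_0^2\le2\alpha E_K$, $\mu\|d_k\|^2\le g_k^Td_k$ and $\alpha\mu T^2\ge1$, we get
$$\|sd'\|_0\le2\sqrt\alpha\,\big(\sqrt{E_K}+\sqrt{V_K}\big).$$
On the other hand, by (2.2),
$$V_K=-\langle Pu+r,d'\rangle\le\big(4\|u\|_0/\alpha+O(1)\big)\|sd'\|_0.$$
Thus $V_K\le CE_K+O(1)\le Cc_0V_K+O(1)$, and $V_K$ is bounded if $c_0$ is small. By A.1 the three norms are finite. Letting $K\to\infty$ in (2.5) gives (2.4). ∎

## 3. Optimization of Noisy Functions

### 3.1. The Finite Difference Interval and the Shift

The method uses two lengths: a shift radius $\rho$ and a much shorter differencing interval $h=\rho\kappa^{-1/4}$. Let
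$$\nabla_hf(x)=\sum_{i=1}^n\frac{f(x+hu_i)-f(x-hu_i)}{2h}\,u_i,$$
where $u_1,\dots,u_n$ is a uniformly random orthonormal basis, drawn anew at each call. At iteration $k$ we draw one centered Gaussian vector $\xi_k$ with covariance $(\rho^2/n)I$, and define
$$G_k(x)=\tfrac12\big[\nabla_hf(x+\xi_k)+\nabla_hf(x-\xi_k)\big].\tag{3.1}$$

The shift averages the noise. It also changes the gradient by a large amount, but the change has a useful structure. Put $\theta=c_0/J^2$. We call a twice continuously differentiable function $\psi$ *$\delta$-admissible* if, for all $x$ and $a$,
$$-\theta\nabla^2\phi(x)\preceq\nabla^2\psi(x)\preceq\theta\nabla^2\phi(x),\qquad (\nabla\psi(x)^Ta)^2\le\delta\,a^T\nabla^2\phi(x)a.\tag{3.2}$$

**Lemma 3.1.** *Suppose that A.1–A.3 hold, that $N\ge T$, and that $M\rho\le c\log^{-5/2}N$. At every point $x$ determined before $\xi_k$ is drawn,*
$$G_k(x)=\nabla\phi(x)+\nabla\psi_k(x)+\beta(x)+\zeta,$$
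*where:*

1. *The function $\psi_k$ depends only on $\xi_k$. With probability at least $0.95$, all of $\psi_0,\dots,\psi_N$ are $\delta$-admissible with $\delta=CLM^2\rho^4\log^2N$.*
2. *The vector field $\beta$ is the same for all $k$, and $\|\beta(x)\|\le\sqrt n\,\epsilon_f/\rho$.*
3. *Given the earlier iterations, $\zeta$ has mean zero and $\mathbb E\|\zeta\|^2\le\sigma^2:=C(L^2M^2h^4+n\epsilon_f^2/h^2)$.*

*Proof.* For a vector $v$, let
$$\psi^v(x)=\tfrac12[\phi(x+v)+\phi(x-v)]-\phi(x),\qquad \vartheta(v)=e^{|v|_*}-1.$$
By A.3, the Hessian of $\psi^v$ lies between $\pm\vartheta(v)\nabla^2\phi$. Also,
$$\nabla\psi^v(x)=\tfrac12\int_0^1\big[\nabla^2\phi(x+tv)-\nabla^2\phi(x-tv)\big]v\,dt,$$
and the matrix in brackets lies between $\pm2\vartheta(v)\nabla^2\phi(x)$. Therefore
$$|\nabla\psi^v(x)^Ta|\le\vartheta(v)\sqrt L\,\|v\|\,\big(a^T\nabla^2\phi(x)a\big)^{1/2}.\tag{3.3}$$

The seminorm is $\sqrt nM$-Lipschitz, because every linear functional that it dominates has mean square at most $M^2$ on the sphere. Concentration on the sphere and in Gaussian space gives, for $u$ uniform on the sphere,
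$$\mathbb E\,\vartheta(hu)^2\le CM^2h^2,\qquad \mathbb P\big(|\xi_k|_*>(1+t)M\rho\big)\le e^{-t^2/2}.\tag{3.4}$$

Let $\omega$ be uniform in the unit ball, and define $\psi_k=\mathbb E_\omega\psi^{\xi_k+h\omega}$. With probability at least $0.95$, for all $k\le N$,
$$|\xi_k|_*\le CM\rho\sqrt{\log N},\qquad \|\xi_k\|\le C\rho\sqrt{\log N}.$$
On this event, $\mathbb E_\omega\vartheta(\xi_k+h\omega)\le CM\rho\sqrt{\log N}\le\theta$, since $J\le\log_2N$. Averaging the two bounds for $\psi^v$ proves the first claim.

Split $\nabla_hf$ into the part $\nabla_h\phi$ and the part due to noise. By the divergence theorem, the mean of $\nabla_h\phi(x)$ over the basis is $\mathbb E_\omega\nabla\phi(x+h\omega)$. Given $\xi_k$, the noise-free part of $G_k(x)$ therefore has mean $\nabla\phi(x)+\nabla\psi_k(x)$.

To bound its variance, consider the odd function
$$\pi(u)=\frac{\phi(x+hu)-\phi(x-hu)}{2h}-\nabla\phi(x)^Tu.$$
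Its gradient is $\nabla\psi^{hu}(x)$, which has norm at most $Lh\,\vartheta(hu)$ by (3.3). The Poincaré inequality on the sphere and (3.4) give, for every $x$,
$$\mathbb E\|\nabla_h\phi(x)-\nabla\phi(x)\|^2=n\,\mathbb E\,\pi(u)^2\le CL^2M^2h^4.$$

The part of $G_k(x)$ due to noise has norm at most $\sqrt n\,\epsilon_f/h$. Let $\bar\epsilon(x)=\mathbb E\,\epsilon(x+\xi_k)$. Differentiating the Gaussian density shows that $\|\nabla\bar\epsilon\|\le\sqrt n\,\epsilon_f/\rho$. By A.2 and the divergence theorem, the part due to noise has mean $\beta(x)=\mathbb E_\omega\nabla\bar\epsilon(x+h\omega)$. The other two claims follow. ∎

### 3.2. Specification of the Method

We do not use $G_k(x_k)$ directly in (2.1). For each lag $m\in\{1,2,4,\dots,T\}$ we form
$$y_{k,m}=\begin{cases}G_k(x_k)-G_k(x_{k-m})&\text{if }m<T\text{ and }m\le k\quad(\text{a paired term}),\\ G_k(x_k)&\text{otherwise}\quad(\text{an unpaired term}).\end{cases}\tag{3.5}$$
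Both ends of a paired term use the same shift $\xi_k$. With $y_{k,m}=0$ for $k<0$, the gradient estimate is
$$\tilde g_k=\sum_mc_m\sum_{i=0}^{m-1}y_{k-i,m},\qquad c_m=\frac1{2m}\ \ (m<T),\quad c_T=\frac1T.\tag{3.6}$$

If every $G_k$ equals one vector field $G$, then $\tilde g_k=G(x_k)$. To see this, count the values of $G$ at negative indices as zero. The term with $m<T$ is then the average of the last $m$ values of $G$ minus the average of the last $2m$ values, and the sum telescopes.

**Algorithm 1.** *Inputs:* $\mu$, $L$, a radius $\rho$, and an iteration count $N\ge JT$.

1. Set $x_0=0$.
2. For $k=0,\dots,N$:
   - Draw $\xi_k$.
   - Compute (3.1) at $x_k$ and at the points $x_{k-m}$ needed in (3.5).
   - Form $\tilde g_k$ by (3.6) and $x_{k+1}$ by (2.1).
3. Return the average $\bar x$ of $x_{N-JT+1},\dots,x_N$.

An iteration takes at most $4n(J+1)$ evaluations, all of which can be made in parallel.

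## 4. Convergence Analysis

We first analyze the iteration for arbitrary admissible perturbations, without using randomness. We then apply the result to Algorithm 1.

### 4.1. Deterministic Analysis

Let $N\ge JT$ and $W=\sum_{k=0}^Nq^{2k}$. Let $\psi_0,\dots,\psi_N$ be $\delta$-admissible, and put $\psi_k=0$ for $k>N$.

In this subsection, $y_{k,m}$ denotes (3.5) with $\nabla\psi_k$ in place of $G_k$, and $w_k$ denotes the corresponding sum (3.6). We assume that
$$\tilde g_k=g_k+w_k+e_k\qquad(0\le k\le N),\tag{4.1}$$
where $e$ is a finitely supported sequence that vanishes for $k<0$. For the analysis only, we continue iteration (2.1) beyond $N$, using (4.1) as the definition of $\tilde g_k$. Lemma 2.2 then applies.

Write $D(x,x')=(\nabla\phi(x)-\nabla\phi(x'))^T(x-x')$, and define
$$V=\langle g,d\rangle,\qquad D_l=\sum_{k\in\mathbb Z}q^{2k}D(x_k,x_{k+l}),\qquad \mathcal B=\frac VT+\sup_{l\ge1}\frac{D_l}l.$$
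The quantity $\mathcal B$ is finite because $D_l\le4L\|d\|_0^2$. We use the test sequences
$$t^0=\frac dT,\qquad t^l_k=\frac{q^{-2l}(d_k-d_{k-l})+(d_k-d_{k+l})}l\quad(l\ge1).$$
They satisfy $\langle g,t^0\rangle=V/T$ and $\langle g,t^l\rangle=D_l/l$.

**Lemma 4.1.** *Let $\mathcal R=\theta J\mathcal B+W\delta/(\theta T)$. Then $|\langle w,t\rangle|\le C\mathcal R$ for each $t\in\{v,t^0,t^1,\dots\}$, and $\|(1-z)w\|_0^2\le CL\mathcal R$.*

*Proof.* Let $B_\psi(x,x')=\psi(x)-\psi(x')-\nabla\psi(x')^T(x-x')$. By (3.2), $|B_\psi|\le\theta D$ for admissible $\psi$. For a paired term and any point $x$,
$$y_{k,m}^T(x-x_k)=B_{\psi_k}(x,x_{k-m})-B_{\psi_k}(x,x_k)-B_{\psi_k}(x_k,x_{k-m}).$$
Hence
$$|y_{k,m}^T(x-x_k)|\le\theta\big[D(x,x_{k-m})+D(x,x_k)+D(x_k,x_{k-m})\big].$$

For an unpaired term, integrating the second part of (3.2) along a segment gives $|\psi_k(x)-\psi_k(x_k)|\le(\delta D(x,x_k))^{1/2}$. Hence
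$$|y_{k,m}^T(x-x_k)|\le2\theta D(x,x_k)+\delta/\theta.$$

Let $U_m$ be the sum of $q^{2k}$ over the unpaired terms of lag $m$ with $0\le k\le N$. Then $U_m\le2m$ for $m<T$, and $U_T=W$. We take $x=x_{k+i}$ or $x=x^\star$ in these bounds and sum over $k$. With $i_-=\max\{-i,0\}$, this gives
$$\begin{aligned}\sum_kq^{2k}|y_{k,m}^T(d_{k+i}-d_k)|&\le C\theta\,q^{2i_-}(|i|+m)\,\mathcal B+U_m\delta/\theta,\\ \sum_kq^{2k}|y_{k,m}^Td_k|&\le C\theta T\mathcal B+U_m\delta/\theta.\end{aligned}\tag{4.2}$$

The contribution of lag $m$ to $\langle w,t\rangle$ is
$$c_m\sum_kq^{2k}y_{k,m}^T\sum_{j=0}^{m-1}q^{2j}t_{k+j}.$$
The inner sum has the form $\sum_i\gamma_id_{k+i}$, with coefficients independent of $k$. We claim that
$$\sum_i|\gamma_i|\,q^{2i_-}(|i|+m)\le Cm,\qquad \Big|\sum_i\gamma_i\Big|\le\frac{Cm}T.\tag{4.3}$$

Let $\chi_j=q^{2j}$ for $0\le j<m$, and $\chi_j=0$ otherwise. This sequence has sum at most $2m$ and total variation at most $4$. There are three cases.

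- For $t^0$ we have $\gamma_i=\chi_i/T$, and (4.3) is immediate.
- For $v$ we have $\gamma_i=\chi_i-\chi_{i+1}$, and (4.3) follows from the bound on the total variation.
- For $t^l$ we have $l\gamma_i=q^{-2l}(\chi_i-\chi_{i+l})+(\chi_i-\chi_{i-l})$. Each difference has sum zero, has $\ell_1$ norm at most $4\min\{m,l\}$, and is supported in $[-l,m+l]$. Only the first reaches negative indices, where its factor $q^{-2l}$ offsets $q^{2i_-}$. Since $\min\{m,l\}(2m+l)/l\le3m$, (4.3) holds.

Now write
$$\sum_i\gamma_id_{k+i}=\sum_i\gamma_i(d_{k+i}-d_k)+\Big(\sum_i\gamma_i\Big)d_k.$$
By (4.2) and (4.3), lag $m$ contributes at most $C\theta\mathcal B+CU_m\delta/(\theta m)$ in absolute value. There are $J+1$ lags, and $\sum_mU_m/m\le2J+W/T\le3W/T$. This proves the first assertion.

For the second, a paired term equals $E(x_k-x_{k-m})$ for a matrix $E$ with $-\theta H\preceq E\preceq\theta H$. Here $H$ is the average of $\nabla^2\phi$ on the segment joining the two points. Thus $\|y_{k,m}\|^2\le\theta^2LD(x_k,x_{k-m})$. An unpaired term satisfies $\|y_{k,m}\|^2\le L\delta$. It follows that
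$$\|y_{\cdot,m}\|_0^2\le2\theta^2Lm\mathcal B+L\delta U_m\le CLm\mathcal R.$$
Finally, $(1-z)w=\sum_mc_m(1-z^m)y_{\cdot,m}$, and the sum of $m^{-1/2}$ over dyadic $m$ is bounded. ∎

**Theorem 4.2.** *Suppose that A.1 holds and that $c_0$ is a sufficiently small absolute constant. Let $N\ge JT$, let $\psi_0,\dots,\psi_N$ be $\delta$-admissible, and let the iterates satisfy (2.1) and (4.1). Then the average $\bar x$ of $x_{N-JT+1},\dots,x_N$ satisfies*
$$\phi(\bar x)-\phi^\star\le CJ^3\Big[\delta+\frac{\|e\|_-^2}{\mu TW}+\frac{\mu T^3R^2}W\Big].$$

*Proof.* Put $e'=e-Pd_0$, $\mathcal K=\|v\|_+^2/\alpha$ and $\mathcal E=\alpha\|e'\|_-^2$. By (2.3),
$$g+w+e'=-Pv.\tag{4.4}$$
We bound $\mathcal B$ in terms of $\mathcal K$, and then $\mathcal K$ by a small multiple of $\mathcal B$.

For $l\ge1$,
$$t^l=l^{-1}(q^{-2l}-z^{-l})(1+z+\dots+z^{l-1})\,v,$$
so $\|t^l\|_+\le2\|v\|_+$. For $l=0$ we use $v=(1-z)d$ and $|s|\le|1-z|+2/T$ to get
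$$\|t^0\|_+^2\le\frac{\|v\|_0^2}T+\frac{3\|d\|_0^2}{T^3}\le\alpha(2\mathcal K+3\mathcal B).$$
Also, $\|Pv\|_-\le4\|v\|_+/\alpha$. Taking the inner product of (4.4) with each $t^l$ and applying Lemma 4.1 gives
$$\mathcal B\le C\big(\sqrt{\mathcal K}+\sqrt{\mathcal E}\big)\sqrt{\mathcal K+\mathcal B}+C\mathcal R.$$
Therefore
$$\mathcal B\le C(\mathcal K+\mathcal E+\mathcal R).\tag{4.5}$$

Next we apply Lemma 2.1 with $u=v$ and $a=g+w+e'$. We have
$$\frac{\|(1-z)a\|_0^2}{8L}\le\frac{\|(1-z)g\|_0^2}{4L}+\frac{\|(1-z)w\|_0^2+\|(1-z)e'\|_0^2}{2L}.$$
The first term on the right is cancelled by (2.4). Lemma 4.1 controls the terms in $w$, and $\|(1-z)e'\|_0^2\le C\mathcal E/\alpha$. Consequently,
$$\frac{\mathcal K}{4J}\le\frac{3c_0}J\mathcal B+C\mathcal R+\sqrt{\mathcal K\mathcal E}+CJ^2\mathcal E,$$
and so $\mathcal K\le C(c_0\mathcal B+J\mathcal R+J^3\mathcal E)$.

Since $J\mathcal R=c_0\mathcal B+J^3W\delta/(c_0T)$, substitution in (4.5) yields
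$$\mathcal B\le Cc_0\mathcal B+CJ^3\Big(\mathcal E+\frac{W\delta}{c_0T}\Big),$$
with $C$ independent of $c_0$. We now fix $c_0$ so that $Cc_0\le1/2$ and Lemma 2.2 holds. Because $\mathcal B$ is finite, we conclude that
$$V\le T\mathcal B\le CJ^3(T\mathcal E+W\delta).$$

From (2.2) and $1\le\alpha\mu T^2\le4$,
$$T\mathcal E\le\frac{C\|e\|_-^2}{\mu T}+C\mu T^3R^2.$$
Each weight $q^{2k}$ with $N-JT<k\le N$ is at least $cW/(JT)$. By convexity, $\phi(\bar x)-\phi^\star\le CV/W$, which completes the proof. ∎

The perturbations in this theorem can have gradients of norm $\sqrt{L\delta}$, and can change arbitrarily from one iteration to the next. Treated as ordinary gradient errors, they would contribute $\kappa\delta$ to the bound. Here they contribute $O(J^3\delta)$.

### 4.2. Analysis of the Finite Difference Method

**Theorem 4.3.** *Suppose that A.1–A.3 hold, that $N\ge JT$, and that $M\rho\le c\log^{-5/2}N$. With probability at least $0.9$, the output of Algorithm 1 satisfies*
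$$\phi(\bar x)-\phi^\star\le CJ^3T^3e^{-cN/(JT)}\mu R^2+C\log^5N\,\Big(LM^2\rho^4+\frac{n\epsilon_f^2}{\mu\rho^2}\Big).$$

*Proof.* Insert the decomposition of Lemma 3.1 into (3.5)–(3.6). The fields $\nabla\phi$ and $\beta$ do not depend on $k$, so their contributions telescope. Hence (4.1) holds with $e=e^\beta+e^\zeta$, defined as follows.

The sequence $e^\beta$ has terms $\beta(x_k)$ for $0\le k\le N$ and vanishes elsewhere. By (2.2),
$$\|e^\beta\|_-^2\le2TWn\epsilon_f^2/\rho^2.$$

Let $\zeta_{k,m}$ be the contribution of the terms $\zeta$ to (3.5), set to zero outside $0\le k\le N$. Then
$$e^\zeta=\sum_mc_m(1+z+\dots+z^{m-1})\,\zeta_{\cdot,m}.$$
For fixed $m$, the $\zeta_{k,m}$ are martingale differences. Thus $\mathbb E\|\zeta_{\cdot,m}(z)\|^2\le4\sigma^2W$ at each point of the circle. Each of the $J+1$ multipliers has modulus at most $2$. The mean of $1/|s|$ is at most $CJ$, because $|s|\ge c(|\arg z|+1/T)$. Therefore
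$$\mathbb E\|e^\zeta\|_-^2\le CJ^3\sigma^2W.$$

By Markov's inequality and Lemma 3.1, with probability at least $0.9$ all the $\psi_k$ are admissible and
$$\frac{\|e\|_-^2}{\mu TW}\le C\Big(\frac{n\epsilon_f^2}{\mu\rho^2}+\frac{J^2\sigma^2}{\mu\sqrt\kappa}\Big).$$
Since $h^2=\rho^2/\sqrt\kappa$,
$$\frac{\sigma^2}{\mu\sqrt\kappa}\le C\Big(LM^2\rho^4+\frac{n\epsilon_f^2}{\mu\rho^2}\Big).$$
The result follows from Theorem 4.2, together with $J\le\log_2N$ and $W\ge q^{2N}$. ∎

**Corollary 4.4.** *Suppose that A.1–A.3 hold, with $0<\nu\le1$ and $\eta\le\mu R^2$. Run Algorithm 1 with*
$$N=\big\lceil CJT\log(2\kappa\mu R^2/\eta)\big\rceil,\qquad \rho=\frac{c\,\nu^{1/3}}{M\log^{5/2}N}.$$
*Then $\phi(\bar x)-\phi^\star\le C\eta\log^{10}N$ with probability at least $0.9$. The number of evaluations is at most*
$$C\,n\sqrt\kappa\,\log^3(2\kappa)\,\log(2\kappa\mu R^2/\eta).$$

*Proof.* By (1.1), this radius gives $LM^2\rho^4\le\eta$ and $n\epsilon_f^2/(\mu\rho^2)\le C\eta\log^5N$. The choice of $N$ makes the first term in Theorem 4.3 at most $\eta$. The method makes at most $4n(J+1)(N+1)$ evaluations. ∎

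## 5. Lower Bounds

We now consider arbitrary randomized methods, which may evaluate $f$ anywhere in $\mathbb R^n$.

A lower bound on the cost is already known. Dorn et al. [5, Corollary 2.4] consider quadratics satisfying A.1, with exact values. They show that reaching an accuracy $\varepsilon\le\min\{\mu R^2,LR^2/32\}$ with probability $2/3$ requires at least $n\min\{n,\sqrt\kappa\}/4096$ evaluations. Quadratics satisfy A.3, so for such accuracies and $\kappa\le n^2$, the cost in Corollary 4.4 is optimal up to logarithms.

For the accuracy, we hide the minimizer in a random direction, as in [17, 16]. The additional difficulty is to do so with a stable Hessian.

**Theorem 5.1.** *Let $N\ge1$ and $\ell=\log(20(N+1))$. Suppose that $\kappa\ge C$, that $\eta\le\mu R^2$, and that*
$$C\ell\log^4\!\kappa\,\sqrt{\kappa/n}\le\nu\le1.\tag{5.1}$$
*For every randomized method that makes at most $N$ evaluations, there are a function $\phi$ and a deterministic noise function satisfying A.1–A.3 such that, with probability at least $0.9$, the output $\hat x$ satisfies*
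$$\phi(\hat x)-\phi^\star\ge c\,\eta/\ell^{2/3}.$$

*Proof.* **Construction.** Fix a smooth nondecreasing function $S$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $e^{-1/s}$ for small $s>0$. Considering $s$ below and above $1/(2\log\kappa)$ shows that
$$S'\le C\log^2\!\kappa\,(S+1/\kappa).\tag{5.2}$$

Let $c_1$ be a small absolute constant, and set
$$\lambda=\frac L2,\qquad \tau^2=\frac{8\ell}n,\qquad Y=\frac{c_1}{\tau^2},\qquad r_0=\frac{\log^2\kappa}{c_1M},\qquad \rho^3=\frac{\epsilon_f}{M\tau\sqrt{\mu L}}.$$
If the constant in (5.1) is large enough in terms of $c_1$, then
$$\kappa\tau^2\le c_1^2,\qquad 4\lambda\tau^2r_0^2\le\epsilon_f,\qquad M\rho\le1.\tag{5.3}$$

Define $H_0$ by $H_0(0)=H_0'(0)=0$ and $H_0''(y)=S(2-|y|)$. Let $H(y)=H_0(y)S(2-|y|/Y)$. Thus $H(y)=y^2/2$ for $|y|\le1$. The function $H$ is affine on $[2,Y]$ and on $[-Y,-2]$, and it vanishes for $|y|\ge2Y$. For $Y\le|y|\le2Y$, its $j$-th derivative is $O(Y^{1-j})$.

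For a unit vector $u$, write $x=tu+x_\perp$ with $x_\perp\perp u$. Put $r=\|x_\perp\|$ and $y=t/(\tau r)$. Let
$$B_0=\lambda(I-uu^T)+2\mu uu^T,\qquad a=c_1M\rho^2\sqrt{\mu\lambda},$$
and define
$$\phi_u(x)=\tfrac12x^TB_0x+(\lambda-2\mu)\Gamma(x)-\Xi(x),$$
where
$$\Gamma(x)=S(r/r_0-1)\,\tau^2r^2H(y),\qquad \Xi(x)=a\,t\,S\Big(2-\frac{x^TB_0x}{\lambda\rho^2}\Big).$$
Since $\Gamma=0$ for $r\le r_0$, the function $\phi_u$ is smooth.

**Verification of A.1 and A.3.** Put $\chi=S(r/r_0-1)S(2-|y|)\in[0,1]$, and let $\partial_\perp$ denote differentiation in $x_\perp$. We have
$$\partial_t^i\Gamma=S(r/r_0-1)(\tau r)^{2-i}H^{(i)}(y).$$
Each application of $\partial_\perp$ contributes a factor $O(1/r)$ and at most one application of $y\,d/dy$. Using (5.2) and $1/Y\le1/\kappa$, we obtain
$$\|\partial_\perp^j\Gamma\|\le Cc_1r^{2-j}\ \ (j=2,3),\qquad \|\partial_\perp^j\partial_t\Gamma\|\le C\tau r^{1-j}\ \ (j=1,2),$$
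$$|\partial_t^2\Gamma-\chi|\le\frac CY,\qquad \|\partial_\perp\partial_t^2\Gamma\|+\tau|\partial_t^3\Gamma|\le\frac{C\log^2\kappa}r\Big(\chi+\frac1\kappa\Big).$$
These constants do not depend on $c_1$.

In the variable $B_0^{1/2}x/(\sqrt\lambda\rho)$, the function $\Xi$ is $c_1M\lambda\rho^3$ times a function whose first three derivatives are bounded by an absolute constant. Hence, for all vectors $v$ and $v'$,
$$|\nabla^2\Xi[v,v]|\le Cc_1\,v^TB_0v,\qquad |\nabla^3\Xi[v,v,v']|\le Cc_1M\|v'\|\,v^TB_0v.$$

Let $B(x)=B_0+(\lambda-2\mu)\chi\,uu^T$, so that $2\mu I\preceq B(x)\preceq\lambda I$. By (5.3), $\lambda\tau\le c_1\sqrt{\lambda\mu}$ and $\lambda/Y\le c_1\mu$. Also, $\lambda(\chi+1/\kappa)\le Cu^TB(x)u$. The preceding bounds therefore give
$$|v^T(\nabla^2\phi_u-B(x))v|\le Cc_1\,v^TB(x)v,$$
$$|\nabla^3\phi_u[v,v,v']|\le Cc_1M\big(\|v'\|+|u^Tv'|/\tau\big)\,v^TB(x)v.$$

For small $c_1$, the first inequality gives $\tfrac12B(x)\preceq\nabla^2\phi_u\preceq\tfrac32B(x)$, and hence the Hessian bounds in A.1. The second then bounds the derivative of $\log(v^T\nabla^2\phi_uv)$ along $v'$ by
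$$|v'|_*=\tfrac M2\big(\|v'\|+|u^Tv'|/\tau\big).$$
This seminorm has mean square at most $M^2$ on the sphere, because $n\tau^2\ge1$. Thus A.3 holds.

Near the point $x^\star=au/(2\mu)$ we have $\Gamma=0$ and $\Xi=at$, so this point is the minimizer. It satisfies
$$\mu\|x^\star\|^2=\frac{c_1^2}8LM^2\rho^4=\frac{c_1^2\,\eta}{8(8\ell)^{2/3}}\le\mu R^2.\tag{5.4}$$

**Hiding the minimizer.** On the set $K_u=\{x:|t|\le\tau r\}$,
$$\phi_u(x)-\tfrac\lambda2\|x\|^2=-\tfrac12(\lambda-2\mu)\big(1-S(r/r_0-1)\big)t^2-\Xi(x).$$
The first term vanishes for $r\ge2r_0$, so by (5.3) its magnitude is at most $\epsilon_f/2$. The second vanishes for $r\ge\sqrt2\rho$, so its magnitude is at most $\sqrt2a\tau\rho=c_1\epsilon_f$. We may therefore let $f=\frac\lambda2\|x\|^2$ on $K_u$ and $f=\phi_u$ elsewhere. This is a deterministic noise function satisfying A.2.

Run the method on the function $\frac\lambda2\|x\|^2$, and draw $u$ independently and uniformly from the sphere. A fixed point lies outside $K_u$ with probability at most $2e^{-n\tau^2/8}=0.1/(N+1)$. Hence there is a fixed $u$ for which, with probability at least $0.9$, all the queries and the output lie in $K_u$.

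On this event the run coincides with the run on $f$. Every point of $K_u$ is at distance at least $\|x^\star\|/\sqrt2$ from $x^\star$. Strong convexity gives $\phi_u(\hat x)-\phi_u^\star\ge\mu\|x^\star\|^2/4$, and (5.4) completes the proof. ∎

## 6. Final Remarks

For functions with stable Hessians, under the hypotheses of Theorem 5.1, speed and accuracy need not be traded against each other beyond logarithmic factors. The method separates two tasks that are usually both given to the differencing interval. A short interval resolves the gradient, and a long random shift averages the noise. Gradient differences with a common shift then keep the cost of that averaging from growing with $\kappa$, apart from logarithms.

We have not obtained the same conclusion under A.1 and A.2 alone. For $\nu>1$, Theorem 4.3 gives only the accuracy $\tilde O(\nu\sqrt{n\kappa}\,\epsilon_f)$. Below the range (5.1), we do not know whether $\eta$ is optimal. The proof also uses the fact that the mean error is a fixed function of $x$, so it does not cover errors chosen in response to earlier evaluations.

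The parameters $\mu$, $L$, $M$, $R$ and $\epsilon_f$ are assumed known. The constants and logarithmic factors have not been optimized, and the method has not been tested numerically.

## References

1. H. Asi, V. Feldman, T. Koren and K. Talwar, *Private stochastic convex optimization: optimal rates in $\ell_1$ geometry*, ICML, 2021.
2. F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010).
3. A. S. Berahas, R. H. Byrd and J. Nocedal, *Derivative-free optimization of noisy functions via quasi-Newton methods*, arXiv:1803.10173.
4. O. Devolder, F. Glineur and Y. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., 146 (2014).
5. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov, *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345.
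6. J. C. Duchi, M. I. Jordan, M. J. Wainwright and A. Wibisono, *Optimal rates for zero-order convex optimization: the power of two function evaluations*, IEEE Trans. Inform. Theory, 61 (2015).
7. C. Fang, C. J. Li, Z. Lin and T. Zhang, *SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator*, NeurIPS, 2018.
8. S. Ghadimi and G. Lan, *Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I*, SIAM J. Optim., 22 (2012).
9. B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.
10. P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, *Accelerating stochastic gradient descent for least squares regression*, COLT, 2018.
11. S. P. Karimireddy, S. U. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients*, arXiv:1806.00413.
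12. E. Kjartansson, *Constant Q-wave propagation and attenuation*, J. Geophys. Res., 84 (1979).
13. L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).
14. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517.
15. J. J. Moré and S. M. Wild, *Estimating derivatives of noisy simulations*, ACM Trans. Math. Software, 38 (2012).
16. D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč and A. Gasnikov, *Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization*, arXiv:2306.16371.
17. A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, NeurIPS, 2016.
18. N. N. Schraudolph, J. Yu and S. Günter, *A stochastic quasi-Newton method for online convex optimization*, AISTATS, 2007.
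19. G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968).
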